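# Uncomputability and Inapproximability of the Maximum Amplify-and-Forward Rate in Gaussian MIMO Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The maximum rate of linear, or amplify-and-forward (AF), relaying in a Gaussian relay channel is a supremum, over block lengths, of a joint optimization of the transmit covariance and the relay precoder. We consider the three-node channel with a direct link and multiple antennas, whose number is part of the input. We show that there is an absolute constant $\delta>0$ such that no algorithm approximates this rate within a factor $1+\delta$, or within $\delta$ nats per source antenna. This holds even when the nonzero singular values of the links and the powers per antenna lie between fixed positive constants. For the classical two-slot half-duplex design problem, the same accuracy is NP-hard to attain. Moreover, for any computable bound on the relay memory, there is a channel on which all precoders within that bound, and all time-invariant relay filters, lose a constant fraction of the rate. In the other direction, a computable single-letter expression is within a factor of four of the AF rate on every multiple-antenna relay channel. The hardness proofs reduce the joint design to the search for an invariant subspace on which an asymmetric matrix acts symmetrically, and then invoke the MIP\*=RE and PCP theorems.

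**Index Terms**—AF relaying, MIMO, invariant subspaces, Toeplitz precoders, uncomputability, hardness of approximation.

## I. INTRODUCTION

A relay can help a source reach its destination by decoding the signal it receives, by compressing it [1], or by forwarding a linear transformation of it. The last option, amplify-and-forward (AF) relaying, is the simplest to implement. It also appears to be the simplest to analyze, because Gaussian codebooks are optimal and the rate is an explicit log-determinant. However, the transmit covariance and the relay precoder must be chosen together, and the precoder may act on arbitrarily long blocks. El Gamal, Mohseni and Zahedi [2] formulated this problem and reduced it to a single letter for single-antenna nodes and an orthogonal relay-destination link.

For the single-antenna full-duplex channel, Gohary and Yanikomeroglu [3] derived the optimal covariance for a given precoder. They argued that subdiagonal precoders, which have a memory of one symbol, suffice, and that block length two is enough at very low and very high source powers. Toeplitz, that is, time-invariant, precoders were studied in [4] and [5], and rank-one covariances in [6].

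For multiple-input multiple-output (MIMO) channels, most work concerns the two-slot half-duplex protocol of [7] and [8]. Without a direct link, the jointly optimal design diagonalizes both hops [9]. With a direct link, the precoder can be optimized for a fixed covariance [10], but the joint design is a long-standing open problem; see the survey [11]. NP-hardness has been noted for networks with several interfering source-destination pairs [12]. We know of no earlier hardness result for one pair and one relay.

Three questions run through this literature. Can the AF rate be given a finite-letter form? Can the joint design be solved efficiently? Does a simple class of precoders suffice? We show that, for MIMO channels with a direct link and unrestricted numbers of antennas, all three answers are negative, the second unless P = NP. They remain negative if a small constant fraction of the rate may be given up. We also show that the two structures singled out in [3], a silent relay and a relay that transmits in alternate slots, always secure a quarter of the AF rate. The best approximation factor that an algorithm can guarantee is therefore a finite constant larger than one.

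The closest earlier result is due to Wydaeghe [13], who used MIP\*=RE [14] to prove that the Shannon capacity of Gaussian networks with many nodes is uncomputable. There, separate senders use separate subspaces of a block, and the links of the network determine which subspaces must be orthogonal. Our quantity is different, and neither result implies the other. Indeed, our channels can be chosen so that their Shannon capacity is arbitrarily close to a water-filling expression (Remark 2). An earlier undecidability result for linear schemes of unbounded block length is that of Kühne and Yashfe on multilinear matroid representations [15].

The main difficulty here is that one relay with a sum-power constraint offers no network in which to place constraints. We place them in the angles between the eigenspaces of one asymmetric matrix. To keep the gains bounded, this matrix may have only a bounded number of eigenvalues, so a game of any size must be encoded by a bounded number of subspaces. That step borrows three known ideas: encoding games as packings of projections [16], [17], obtaining matrix expanders from group representations [18], and enforcing consistency with expanders [19].

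Section II states the design problem, and Section III eliminates the covariance for a family of channels. Section IV gives the main results. Sections V and VI contain examples and conclusions, and the longer proofs are in the appendixes.

*Notation:* Matrices are real unless stated otherwise, projections are orthogonal, logarithms are natural, and $\|\cdot\|$ is the operator norm. On a block of $k$ channel uses, a single-use matrix $M$ acts as $M\otimes I_k$, for which we keep the symbol $M$. For matrices on a block,
$$\tau(M)=\tfrac1k\operatorname{Tr}M,\qquad \|M\|_\tau^2=\tau(M^TM).$$
We write $[q]=\{1,\dots,q\}$ and $x_+=\max\{x,0\}$.

## II. SYSTEM MODEL AND DESIGN PROBLEM

Let $H$, $A$ and $B$ be the source-destination, source-relay and relay-destination matrices. Over a block of length $k$,
$$Y_1=AX+Z_1,\qquad X_1=DY_1,\qquad Y=HX+BX_1+Z,$$
where $Z_1$ and $Z$ are independent standard Gaussian vectors and $D$ is the relay precoder. The input $X\sim\mathcal N(0,\Sigma)$ gives the rate
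$$R(\Sigma,D)=\frac1{2k}\log\det(I+\Sigma M_D),\tag{1}$$
where $M_D=(H+BDA)^T(I+BDD^TB^T)^{-1}(H+BDA)$.

Let $D_{ij}$ be the block of $D$ that maps time $j$ to time $i$, and let $c_1,c_2>0$ be the power budgets per use. The MIMO form of the problem in [2] and [3] is
$$R^{(k)}=\max_{\Sigma\succeq0,\,D}\ R(\Sigma,D)\tag{2a}$$
$$\text{subject to}\quad \tau(\Sigma)\le c_1,\quad \tau\big(D(I+A\Sigma A^T)D^T\big)\le c_2,\tag{2b}$$
$$D_{ij}=0\quad\text{for } j\ge i.\tag{2c}$$
The AF rate is $R_{\rm AF}=\sup_kR^{(k)}$. We also use three variants.

- $\bar R^{(k)}$ is the value of (2) without the causality constraint (2c).
- $R_{\rm mem}(w)$ is the supremum over all $k$ when $D$ has *memory* $w$, meaning that $D_{ij}=0$ unless $1\le i-j\le w$. Subdiagonal precoders have $w=1$.
- $R_{\rm TI}$ is the supremum of $\frac1{4\pi}\int_0^{2\pi}\log\det(I+\Sigma(\omega)M_{D(\omega)})\,d\omega$ over complex input spectra and frequency responses. Here transposes become adjoints, and the powers are averaged over $\omega$. As in [4] and [5], this covers all stable time-invariant relay filters, causal or not.

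Our hard instances are *orthogonal* channels, for which
$$H=\begin{bmatrix}H_0\\0\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \beta I_r\end{bmatrix},\qquad H_0,A\in\mathbb R^{n\times n},\quad r\le n.$$
Such a channel is *$\kappa$-regular* if its data are rational and if $\beta$, $r/n$, $c_1/n$, $c_2/n$ and all singular values of $H_0$ and $A$ lie in $[1/\kappa,\kappa]$.

The two parts of $Y$ can equally be read as two time slots. Hence $\bar R^{(1)}$ is the optimal rate, per pair of slots, of the half-duplex joint design problem with a direct link [7], [8], [11].

For an orthogonal channel,
$$M_D=H_0^TH_0+A^TQ_DA,\qquad Q_D=\beta^2D^T(I+\beta^2DD^T)^{-1}D.\tag{3}$$

*Lemma 1:* For an orthogonal channel, $R_{\rm AF}=\sup_k\bar R^{(k)}$. Furthermore, $Q_D\preceq\Pi$ for every projection $\Pi$ whose range contains the rows of $D$, and such a $\Pi$ can be chosen with rank $rk$.

*Proof:* Given an unrestricted pair $(\Sigma,D)$, let the source send $j$ independent blocks followed by one silent block. The relay applies $D$ to each of the first $j$ received blocks and transmits the result one block later. This is strictly causal. The two links do not interfere, so the rate is $\frac j{j+1}R(\Sigma,D)$. Letting $j\to\infty$ proves the first claim. The second holds because $0\preceq Q_D\preceq I$, the range of $Q_D$ is the row space of $D$, and $D$ has $rk$ rows. ∎

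## III. ELIMINATING THE TRANSMIT COVARIANCE

By Lemma 1, a relay with a strong outgoing link essentially chooses a subspace to forward. We now construct channels on which the value of that subspace, after the source has adapted to it, is governed by a prescribed asymmetric matrix.

Fix $\nu\ge1$. Let $K\in\mathbb R^{n\times n}$ satisfy
$$\|K\|\le\nu,\qquad C\triangleq\tfrac12(K+K^T)\succeq I.$$
Define the *defect* of a projection $\Pi$ on $\mathbb R^n\otimes\mathbb R^k$ by
$$\Delta(\Pi)=\|K\Pi-\Pi C\Pi\|_\tau^2=\tau(\Pi K^TK)-\tau(\Pi C\Pi C).\tag{4}$$
The second equality holds because $\Pi C\Pi$ is the symmetric part of $\Pi K\Pi$. The defect vanishes exactly when the range of $\Pi$ is invariant under $K$ and $K$ acts symmetrically on it.

Let $r\le n/2$ be a positive integer, let $t\in[r,\nu r]$, and put
$$F=\tfrac12C^{-1/2}(\nu^2I-K^TK)C^{-1/2}\succeq0.$$
We call an orthogonal channel *$\epsilon$-matched* to $(K,r,t)$ if
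$$\|H_0-(I+\epsilon F)^{1/2}\|\le\epsilon^3,\qquad \|A-(\epsilon C)^{1/2}\|\le\epsilon^3,\qquad\beta\ge1/\epsilon,$$
$$0\le c_1-\epsilon(\operatorname{Tr}F+t)\le\epsilon^3,\qquad c_2=n.$$
The tolerances allow the data to be rational. Define the target rate
$$R_0=\frac\epsilon2(\operatorname{Tr}F+t)+\frac{\epsilon^2}4(\operatorname{Tr}F^2+\nu^2r).$$
In these formulas, the traces are those of $n\times n$ matrices.

*Proposition 1:* Let $\epsilon>0$ be sufficiently small in terms of $\nu$. On an $\epsilon$-matched channel, the following hold for every $k$, with implied constants that depend only on $\nu$.

1) For all $\Sigma\succeq0$, all $D$, and every projection $\Pi\succeq Q_D$ of rank $rk$,
$$R(\Sigma,D)\le R_0-\frac{\epsilon^2}4\Delta(\Pi)+\frac{\tau(\Sigma)-c_1}2+O(\epsilon^3)\big(n+\tau(\Sigma)\big).\tag{5}$$

2) If some projection $\Pi$ of rank $rk$ has $\Delta(\Pi)=0$ and $\tau(\Pi C)=t$, then $\bar R^{(k)}\ge R_0-O(\epsilon^3n)$.

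*Proof:* See Appendix A. ∎

## IV. HARDNESS OF OPTIMIZING THE RELAY PRECODER

### A. Main Result

*Theorem 1:* There are absolute constants $\delta>0$ and $\kappa$ for which the following hold on the class of $\kappa$-regular orthogonal channels, with the number $n$ of source antennas unrestricted.

1) No algorithm approximates $R_{\rm AF}$ on all these channels within $\delta n$ nats, and none approximates it within a factor $1+\delta$.

2) Approximating the half-duplex rate $\bar R^{(1)}$ to either accuracy is NP-hard.

3) For every computable function $f$ from positive integers to positive integers, some channel in the class satisfies
$$R_{\rm AF}\ge(1+\delta)\max\{R_{\rm TI},\,R_{\rm mem}(f(n))\}.$$

The proof is completed in Section IV-D.

*Remark 1:* Part 1 excludes any formula for the MIMO AF rate that is valid for all antenna numbers and can be evaluated to a prescribed accuracy. Part 3 covers subdiagonal precoders of any block length, all precoders of block length at most $f(n)$, and time sharing among them. □

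### B. Relay Subspaces as Packings

Split $\mathbb R^n$ into coordinate blocks. Let $W$ be symmetric, with zero diagonal blocks and $\|W\|\le1/2$. Let $\Lambda$ act as an integer multiple of the identity on each block, with a different integer for each block. Set
$$G=I+W,\qquad K=G^{1/2}\Lambda G^{-1/2}.\tag{6}$$
The eigenspaces of $K$ are the images of the blocks under $G^{1/2}$, and $W$ records the inner products between them.

For a block-diagonal projection $P$ on $\mathbb R^n\otimes\mathbb R^k$, define
$$\eta(P)=\|PWP\|_\tau^2+(r-\tau(P))_+.$$
Thus $\eta(P)=0$ means that $P$ selects mutually orthogonal subspaces of the eigenspaces, with total dimension at least $rk$.

*Proposition 2:* For $K$ in (6), with $C$ its symmetric part and $\Delta$ as in (4), the following hold for every $k$.

1) If $P$ is a block-diagonal projection of rank $rk$ and $PWP=0$, then $\Pi=G^{1/2}PG^{1/2}$ is a projection of rank $rk$ with $\Delta(\Pi)=0$ and $\tau(\Pi C)=\tau(\Lambda P)$.

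2) For every projection $\Pi$ of rank $rk$, there is a block-diagonal projection $P$ with $\eta(P)\le2560\,\Delta(\Pi)$.

*Proof:* See Appendix B. ∎

### C. Encoding a Game With a Bounded Number of Blocks

A *game with $q$ answers* consists of a finite set of questions and a nonempty list $\mathcal E$ of tests. A test $e$ names two questions $x_e,y_e$ and a set $\mathcal F_e\subseteq[q]^2$ of forbidden answer pairs. A *strategy of dimension $k$* assigns to each question $x$ real projections $E^x_1,\dots,E^x_q$ that sum to $I_k$. The least loss in dimension $k$ is
$$\ell_k=\min\ \frac1{|\mathcal E|}\sum_{e\in\mathcal E}\ \sum_{(a,b)\in\mathcal F_e}\tau\big(E_a^{x_e}E_b^{y_e}\big).$$
In particular, $\ell_1$ is the least fraction of tests violated by an ordinary assignment of answers. Taking direct sums shows that $\ell_{jk}\le\ell_k$.

We use two known theorems.

*Fact 1 (MIP\*=RE with a bounded number of answers):* There are $q\ge2$, a rational $\ell_0>0$, and a computable map from Turing machines to games with $q$ answers, with the following property. If the machine halts, then $\ell_k=0$ for some $k$. Otherwise $\ell_k\ge\ell_0$ for all $k$.

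This is the theorem of [14], with the answer length made constant in [20]; see also [21, Sec. 1 and Th. 2.2]. The form stated here, with $q=4$ and $\ell_0=10^{-4}$, is derived from [14] in [13, Lemma 6].

*Fact 2 (PCP theorem; see [22]):* There are $q\ge2$ and a rational $\ell_0>0$ such that it is NP-hard to distinguish $\ell_1=0$ from $\ell_1\ge\ell_0$ for games with $q$ answers.

Assigning one block to each question-answer pair would make $\|K\|$ grow with the game, and the constant gap would be lost. The next result uses only $6q$ blocks.

*Proposition 3:* For each $q\ge2$ there is $\alpha_0>0$ with the following property. Every game with $q$ answers determines an integer $m$ and a matrix $W$ as in Section IV-B. There are $6q$ blocks of size $m$, indexed by $(a,i)\in[q]\times\{0,\dots,5\}$. With $n=6qm$ and $r=6m$, the following hold for every $k$.

1) If $\ell_k=0$, there are projections $E_1,\dots,E_q$ with sum $I_{mk}$ such that $P=\bigoplus_{(a,i)}E_a$ satisfies $PWP=0$.

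2) Every block-diagonal projection $P$ satisfies $\eta(P)\ge\alpha_0n\ell_k$.

The integer $m$ is polynomially bounded in the size of the game, and $W$ can be computed to any inverse-polynomial accuracy in polynomial time.

*Proof:* See Appendix C. ∎

### D. From Games to Relay Channels

Combining Propositions 1–3 matches the block length of the relay to the dimension of the strategy.

*Proposition 4:* Fix $q\ge2$ and a rational $\ell_0\in(0,1]$. There are constants $\delta\in(0,1)$ and $\kappa$, an even positive integer $J$, and a polynomial-time algorithm with the following property. From a game with $q$ answers, the algorithm produces a $\kappa$-regular orthogonal channel and a rational $R_*\in(0,n]$ such that, for all $k,w\ge1$:

1) if $\ell_k=0$, then $\bar R^{(k)}\ge R_*+3\delta n$;

2) if $\ell_k\ge\ell_0$, then $\bar R^{(k)}\le R_*$;

3) if $\ell_2\ge\ell_0$, then $R_{\rm TI}\le R_*$;

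4) if $\ell_{Jw}\ge\ell_0$, then $R_{\rm mem}(w)\le R_*$.

These four statements remain true if $\beta$ is increased.

*Proof:* See Appendix D. ∎

*Proof of Theorem 1:* Apply Proposition 4 to the games of Fact 1. By Lemma 1, a halting machine gives
$$R_{\rm AF}\ge R_*+3\delta n\ge(1+3\delta)R_*,$$
whereas a nonhalting machine gives $R_{\rm AF}\le R_*$. Since $(1+\delta)^2<1+3\delta$, an approximation of either kind would decide halting. This proves part 1. Fact 2 with $k=1$ proves part 2 in the same way. We keep the smaller $\delta$ and the larger $\kappa$ from the two applications.

For part 3, compute from a machine its game, the number $n$, and $w=f(n)$. The statement $\ell_{Jw}<\ell_0$ is a first-order sentence over the reals, so it is decidable by Tarski's theorem. It is false for every nonhalting machine. If it were true for every halting machine, halting would be decidable.

Hence some halting machine has $\ell_2\ge\ell_{Jw}\ge\ell_0$. Its channel satisfies $R_{\rm TI}\le R_*$ and $R_{\rm mem}(w)\le R_*$, while $R_{\rm AF}\ge(1+3\delta)R_*$. ∎

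*Remark 2 (The difficulty is caused by linearity):* Let $R_\infty$ be the water-filling capacity at power $c_1$ of the channel with Gram matrix $H_0^TH_0+A^TA$. The cut-set bound shows that the Shannon capacity is at most $R_\infty$. Compress-and-forward [1] with quantization noise variance $\theta$ achieves at least $R_\infty/(1+\theta)$, provided that the relay link can carry the description.

On our channels $\mathbb E|Y_1|^2\le2n$ per use, so the description needs at most $\frac n2\log(1+2/\theta)$ nats. The relay link carries at least $\frac n{2q}\log(1+\beta^2)$ nats. It therefore suffices that $\beta^2\ge(1+2/\theta)^q$. For any fixed $\theta>0$, the Shannon capacity of the hard instances can thus be determined within a factor $1+\theta$, at the cost of a larger $\kappa$ and with no change in $\delta$. □

### E. A Computable Rate Within a Factor of Four

Theorem 1 cannot hold with an arbitrarily large factor. Consider any $H$, $A$ and $B$, not necessarily orthogonal. Let $R_{\rm dir}(c_1)$ be the water-filling capacity of $H$. Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the singular values of $A$ and $B$, and put
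$$g(s,s')=\frac12\log\Big(1+\frac{ss'}{1+s+s'}\Big).$$
Define
$$R_{\rm hop}(c_1,c_2)=\sup\ \sum_{j=1}^4\theta_j\sum_i g(a_i^2p_{ij},\,b_i^2p'_{ij}),\tag{7}$$
where $i\le\min\{\operatorname{rank}A,\operatorname{rank}B\}$. The supremum is over nonnegative variables with $\sum_j\theta_j=1$, $\sum_{i,j}\theta_jp_{ij}\le c_1$ and $\sum_{i,j}\theta_jp'_{ij}\le c_2$.

*Theorem 2:* For every Gaussian MIMO relay channel, the rate
$$R_{\rm low}=\max\{R_{\rm dir}(c_1),\ \tfrac12R_{\rm hop}(2c_1,2c_2)\}$$
satisfies $R_{\rm low}\le R_{\rm mem}(1)\le R_{\rm AF}\le4R_{\rm low}$. It can be computed to any prescribed accuracy from rational channel data.

*Proof:* See Appendix E. ∎

## V. EXAMPLES

*Example 1:* Take blocks of size one, and let $2nW$ be the adjacency matrix of a graph on $n$ vertices. The columns of $G^{1/2}$ are unit eigenvectors of $K$, and two of them are orthogonal exactly when the corresponding vertices are not adjacent. These columns are the receive beams that the relay prefers, but it can forward several of them without defect only if they are orthogonal. By Proposition 2, zero defect is attainable at $k=1$ exactly when the graph has an independent set of size $r$. Longer blocks replace the selected vertices by subspaces of the time axis. □

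*Example 2:* In the magic square game [23], the questions are the three rows and three columns of an array of signs. The four answers are the fillings with product $+1$ for a row and $-1$ for a column. Nine tests check that a row and a column agree on their common cell.

The standard two-qubit solution is real, so $\ell_4=0$. Any perfect strategy yields two anticommuting pairs of involutions that commute with each other, which forces the dimension to be a multiple of four. By compactness, $\ell_2>0$. Proposition 4 with $\ell_0\le\ell_2$, together with the proof of Lemma 1, gives a channel on which a causal relay of period four outperforms every time-invariant filter. This example does not use Fact 1. □

## VI. CONCLUSION

For three-node MIMO relay channels with a direct link, the AF rate cannot be approximated by any algorithm beyond a certain constant factor. The corresponding half-duplex design problem is NP-hard to approximate. Neither time-invariant precoders nor precoders with computably bounded memory attain the AF rate in general, although memory one always attains a quarter of it.

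The constant $\delta$ produced by the proof is very small, and the best factor between $1+\delta$ and four is not determined here. The results need an unbounded number of antennas. They make no claim about single-antenna channels, or about the computability of the rate of one fixed channel.

## APPENDIX A
## PROOF OF PROPOSITION 1

For $M,M'\succeq0$, differentiating along the segment between them gives
$$\tfrac1k\big|\log\det(I+\Sigma M)-\log\det(I+\Sigma M')\big|\le\|M-M'\|\,\tau(\Sigma).$$
Since $\|Q_D\|\le1$, replacing $H_0$ and $A$ by $(I+\epsilon F)^{1/2}$ and $(\epsilon C)^{1/2}$ changes $M_D$ in (3) by $O(\epsilon^3)$ in norm. It therefore changes the rate by $O(\epsilon^3)\tau(\Sigma)$, and we make this replacement when evaluating rates.

For a projection $\Pi$ of rank $rk$, let
$$N=F+C^{1/2}\Pi C^{1/2}.$$
Then $N\succeq0$ and $\|N\|=O(1)$. The definition of $F$ and (4) give
$$\tau(N^2)=\operatorname{Tr}F^2+\tau\big(\Pi(\nu^2I-K^TK)\big)+\tau(\Pi C\Pi C)=\operatorname{Tr}F^2+\nu^2r-\Delta(\Pi).\tag{8}$$

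*1) Upper bound:* If $Q_D\preceq\Pi$, then $M_D\preceq M\triangleq I+\epsilon N$. Applying $\log x\le x-1$ to the eigenvalues of $M^{-1}+\Sigma$ yields
$$2R(\Sigma,D)\le\tau(\log M)+\tau\big(\log(M^{-1}+\Sigma)\big)\le\tau(\Sigma)+\tau(\log M+M^{-1}-I).$$
For $s\ge0$ we have $\log(1+s)-s/(1+s)\le s^2/2$. The last term is therefore at most $\epsilon^2\tau(N^2)/2$. Substituting (8) proves (5).

*2) Lower bound:* Write $\Pi=VV^T$ with $V^TV=I_{rk}$, and choose $D=V^T$ and $\Sigma=\epsilon N$. The source power is $\epsilon(\operatorname{Tr}F+t)\le c_1$. For small $\epsilon$, the relay power on the actual channel is at most
$$r(1+\|A\|^2\|\Sigma\|)\le2r\le c_2.$$
Moreover, $Q_D=\frac{\beta^2}{1+\beta^2}\Pi\succeq(1-\epsilon^2)\Pi$, so $M_D\succeq(1-\epsilon^2)(I+\epsilon N)$. Hence
$$2R(\Sigma,D)\ge\tau\Big(\log\big(I+(1-\epsilon^2)(\epsilon N+\epsilon^2N^2)\big)\Big)\ge\epsilon\tau(N)+\frac{\epsilon^2}2\tau(N^2)-O(\epsilon^3n).$$
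By (8) with $\Delta(\Pi)=0$, the right-hand side equals $2R_0-O(\epsilon^3n)$.

## APPENDIX B
## PROOF OF PROPOSITION 2

*1) Exact packings:* Since $PGP=P$, the symmetric matrix $\Pi=G^{1/2}PG^{1/2}$ is idempotent. It has the same rank as $P$.

The matrices $\Lambda$ and $P$ commute, so $K\Pi=G^{1/2}\Lambda PG^{1/2}$ is symmetric. Thus $K\Pi=\Pi K^T=\Pi K\Pi=\Pi C\Pi$, which gives $\Delta(\Pi)=0$. Finally,
$$\tau(\Pi C)=\tau(\Lambda PG)=\tau(\Lambda PGP)=\tau(\Lambda P).$$

*2) Rounding:* Write $\Delta=\Delta(\Pi)$. Choose $V$ with orthonormal columns such that $VV^T=\Pi$ and $\Theta=V^TCV$ is diagonal. Then $\Delta=\|KV-V\Theta\|_\tau^2$.

Put $\Xi=G^{-1/2}V$. Since $\frac12I\preceq G\preceq\frac32I$,
$$\Xi^TG\Xi=I,\qquad\|\Xi\|\le\sqrt2,\qquad\|\Lambda\Xi-\Xi\Theta\|_\tau^2\le2\Delta.$$
Assign column $j$ to a block whose eigenvalue under $\Lambda$ is nearest to $\Theta_{jj}$. Set the entries of that column in all other blocks to zero, and call the resulting matrix $\tilde\Xi$. Every other eigenvalue is at distance at least $1/2$ from $\Theta_{jj}$, so
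$$\|\Xi-\tilde\Xi\|_\tau^2\le8\Delta.$$

After the columns are grouped by block, $\tilde\Xi$ is a direct sum of submatrices of $\Xi$. Hence $\|\tilde\Xi\|\le\sqrt2$, and
$$\big\|(\tilde\Xi^T\tilde\Xi-I)+\tilde\Xi^TW\tilde\Xi\big\|_\tau=\big\|\tilde\Xi^TG\tilde\Xi-\Xi^TG\Xi\big\|_\tau\le2\sqrt2\cdot\tfrac32\sqrt{8\Delta}=12\sqrt\Delta.$$
The first summand on the left is block diagonal, and the second has zero diagonal blocks. Each therefore has $\tau$-norm at most $12\sqrt\Delta$.

Let $P$ be the spectral projection of $\tilde\Xi\tilde\Xi^T$ for $[1/4,\infty)$. It is block diagonal. The singular value decomposition gives $P=\tilde\Xi\Psi$ with $\|\Psi\|\le2$, so
$$\|PWP\|_\tau^2=\|\Psi^T\tilde\Xi^TW\tilde\Xi\Psi\|_\tau^2\le2304\,\Delta.$$
The matrix $\tilde\Xi^T\tilde\Xi$ has exactly $rk-\operatorname{rank}P$ eigenvalues below $1/4$. Thus $\frac9{16}(r-\tau(P))\le144\Delta$, that is, $r-\tau(P)\le256\Delta$. Adding the two bounds completes the proof.

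## APPENDIX C
## PROOF OF PROPOSITION 3

*1) Representations:* The group $SL_3(\mathbb Z)$ is generated by
$$g_1=I+e_1e_2^T,\qquad g_2=I+e_2e_3^T,\qquad g_3=I+e_3e_1^T,$$
because their commutators give the other elementary matrices. We use Kazhdan's theorem that this group has property (T), in the following standard form [24, Ch. 1].

*Fact 3:* There is an absolute constant $\kappa_0$ with the following property. For every finite-dimensional orthogonal representation $\pi$ of $SL_3(\mathbb Z)$ and every vector $\xi$, there is an invariant vector $\xi'$ with $|\xi-\xi'|\le\kappa_0\max_j|\pi(g_j)\xi-\xi|$.

For a prime $p$, the group acts doubly transitively on the $p^2+p+1$ points of the projective plane over $\mathbb F_p$. Let $\rho_p$ be its representation on the real functions with sum zero, written in an orthonormal basis. It has dimension $p^2+p$.

By double transitivity, a matrix that commutes with all the permutations is a combination of the identity and the all-ones matrix. Hence only scalars commute with $\rho_p$, and $\rho_p$ is irreducible. Different primes give inequivalent representations, since the dimensions differ.

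*2) Construction:* Discard unused questions, and let $v$ be the number that remain. Let $d_x$ be the number of occurrences of question $x$ in the tests. By Chebyshev's estimates, there is an integer $h=O(v^2)$ such that every interval $(z,2z]$ with $z\ge h$ contains at least $v$ primes. Choose distinct primes $p_x\in(h\sqrt{d_x},2h\sqrt{d_x}]$, and let $\mathcal V_x$ be the space of $\rho_{p_x}$. Then
$$h^2d_x\le\dim\mathcal V_x\le6h^2d_x.$$

Repeat each test $h^2$ times. This leaves every $\ell_k$ unchanged, and $\mathcal E$ now denotes the longer list. Put
$$\mathbb R^m=\bigoplus_x\mathcal V_x,\qquad U_j=\bigoplus_x\rho_{p_x}(g_j),\quad j=1,2,3.$$
Then $m\le12|\mathcal E|$. By Schur's lemma, the matrices on $\mathbb R^m\otimes\mathbb R^k$ that commute with all $U_j$ are exactly those of the form
$$\bigoplus_xI_{\mathcal V_x}\otimes\Omega^x,\qquad\Omega^x\in\mathbb R^{k\times k}.\tag{9}$$

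There are enough basis vectors to assign $u_e\in\mathcal V_{x_e}$ and $v_e\in\mathcal V_{y_e}$ to each test $e$, with no vector used twice. Define
$$L_{ab}=\sum_{e:\,(a,b)\in\mathcal F_e}u_ev_e^T,$$
so that $\|L_{ab}\|\le1$. For any strategy, let $E_a=\bigoplus_xI_{\mathcal V_x}\otimes E_a^x$. The matrix $E_aL_{ab}E_b$ is a sum of the mutually orthogonal terms $u_ev_e^T\otimes E_a^{x_e}E_b^{y_e}$. Therefore
$$\sum_{a,b}\|E_aL_{ab}E_b\|_\tau^2=\sum_e\sum_{(a,b)\in\mathcal F_e}\tau\big(E_a^{x_e}E_b^{y_e}\big).\tag{10}$$

Let $\tilde W$ be the symmetric matrix whose block in position $((a,i),(b,j))$, for $i\le j$, is
$$\begin{cases}I_m,&a\ne b,\text{ and } i=j\text{ or } i=0,\\ U_i,&a\ne b,\ i\in\{1,2,3\},\ j=5,\\ L_{ab},&(i,j)=(4,5),\\ 0,&\text{otherwise.}\end{cases}$$
Its diagonal blocks vanish and $\|\tilde W\|\le6q$. Set $W=\tilde W/(12q)$. All dimensions are polynomially bounded, and the entries require only arithmetic and square roots. This gives the computational claim.

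*3) Proof of statement 1:* Take the matrices $E_a$ of a strategy with zero loss. They are mutually orthogonal, sum to the identity, and commute with each $U_j$. By (10), $E_aL_{ab}E_b=0$. Every block of $PWP$ therefore vanishes.

*4) Proof of statement 2:* Let $P=\bigoplus P_{a,i}$ and $\eta=\eta(P)$. Write $M\approx M'$ if $\|M-M'\|_\tau=O(\sqrt\eta)$, with a constant that depends only on $q$. This relation is preserved under multiplication by matrices of bounded norm. Every block of $P\tilde WP$ is $\approx0$.

Let $S_i=\sum_aP_{a,i}$. Expanding the squares gives
$$\sum_{i=0}^5\|I-S_i\|_\tau^2=r-\tau(P)+\sum_i\sum_{a\ne b}\|P_{a,i}P_{b,i}\|_\tau^2=O(\eta).$$
Thus $S_i\approx I$. Now suppose that $U$ is orthogonal and that $P_{a,i}UP_{b,j}\approx0$ whenever $a\ne b$. Then
$$P_{a,i}U\approx P_{a,i}US_j\approx P_{a,i}UP_{a,j}\approx S_iUP_{a,j}\approx UP_{a,j}.$$
With $i=0$ and $U=I$, this gives $P_{a,j}\approx P_a\triangleq P_{a,0}$ for all $j$. With $j=5$ and $U=U_i$, it then gives $P_aU_i\approx U_iP_a$ for $i=1,2,3$.

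Let $\Omega_0=\sum_aaP_a$, so that $U_i\Omega_0U_i^T\approx\Omega_0$. Apply Fact 3 to the conjugation action on symmetric matrices, with the norm $\|\cdot\|_\tau$. We obtain a symmetric matrix $\Omega\approx\Omega_0$ of the form (9).

Partition the real line into $q$ cells according to the nearest element of $[q]$, breaking ties arbitrarily. Let $E_a$ be the spectral projection of $\Omega$ for the cell of $a$. These projections have the form (9) and sum to the identity, so they come from a strategy of dimension $k$.

We have
$$(\Omega-aI)P_a\approx(\Omega_0-aI)P_a=\sum_{b\ne a}bP_bP_a\approx0.$$
For $b\ne a$, the cell of $b$ is at distance at least $1/2$ from $a$. Hence $\|E_bP_a\|_\tau\le2\|(\Omega-aI)P_a\|_\tau$, so $E_bP_a\approx0$. It follows that
$$E_a\approx E_aS_0\approx E_aP_a\approx\sum_bE_bP_a=P_a.$$
Consequently, $E_aL_{ab}E_b\approx P_{a,4}L_{ab}P_{b,5}\approx0$ for all $a$ and $b$. By (10), $|\mathcal E|\ell_k=O(\eta)$. Since $|\mathcal E|\ge n/(72q)$, statement 2 follows.

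## APPENDIX D
## PROOF OF PROPOSITION 4

*1) The channel:* Take $W$, $n$ and $r$ from Proposition 3. On block $(a,i)$, let $\Lambda$ have the value
$$\lambda_{a,i}=40q+3qi+(-1)^ia.$$
These integers are distinct, and $\sum_i\lambda_{a,i}=285q$ for every $a$. The latter property makes the required source power independent of the unknown strategy.

Define $K$ by (6). Since $\|\Lambda-40qI\|\le15q$, we have $\|K-40qI\|\le15\sqrt3\,q<26q$. Thus $C\succeq I$ and $\|K\|\le\nu\triangleq66q$. Set $t=285qm$, which lies in $[r,\nu r]$.

Let $\Delta_k$ be the least defect of a projection of rank $rk$. Propositions 2 and 3 give
$$\Delta_k\ge\alpha n\ell_k\tag{11}$$
for a rational $\alpha>0$ that depends only on $q$. If $\ell_k=0$, they also give a projection $\Pi$ of rank $rk$ with $\Delta(\Pi)=0$ and
$$\tau(\Pi C)=285q\sum_a\tau(E_a)=t.$$

Choose a small rational $\epsilon$, depending only on $q$ and $\ell_0$, and put $\delta=\alpha\ell_0\epsilon^2/48$. Take a rational $\epsilon$-matched channel with $\beta=1/\epsilon$, and a rational
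$$R_*\in[R_0-5\delta n,\ R_0-4\delta n].$$
For small enough $\epsilon$, we have $\delta<1$, $\|A\|\le1$, $c_1\le n$ and $0<R_*\le n$. We may also assume that each $O(\epsilon^3)$ error term in Proposition 1 is at most $\delta n$ when $\tau(\Sigma)\le c_1$.

The channel is $\kappa$-regular for some $\kappa$ that depends only on $q$ and $\epsilon$. Its data and $R_*$ can be computed in polynomial time, because all inverses and square roots involve matrices with spectra in fixed positive intervals.

Proposition 1 now gives $\bar R^{(k)}\ge R_0-\delta n$ when $\ell_k=0$, which proves statement 1. It also shows that, if $\tau(\Sigma)\le c_1$ and $\Pi\succeq Q_D$ is a projection of rank $rk$, then
$$\Delta(\Pi)\ge\alpha\ell_0n/2\quad\Longrightarrow\quad R(\Sigma,D)\le R_0-5\delta n\le R_*.\tag{12}$$
Statement 2 follows from Lemma 1, (11) and (12).

*2) Time-invariant relays:* Replace each complex entry $x+\mathrm iy$ of $\Sigma(\omega)$ and $D(\omega)$ by $\left[\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right]$. This map preserves products, sends adjoints to transposes, and sends a real matrix $M$ to $M\otimes I_2$. It doubles the traces and the log-determinants that occur here.

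Each frequency therefore gives a real pair of block length two, with the same rate and source power per use. If $\ell_2\ge\ell_0$, then (5) holds at each frequency with $\Delta(\Pi)$ replaced by $\alpha\ell_0n$. That bound is affine and increasing in the source power. Averaging it over $\omega$ proves statement 3.

*3) Relays with finite memory:* Fix an even integer $J\ge12\nu^2/(\alpha\ell_0)$, and let $k'=Jw$. Consider a feasible pair with memory $w$. Repeating it independently $k'$ times preserves the rate, the powers and the memory. We may thus assume that $k'$ divides $k$.

Cut time into segments of length $k'$. The rows of $D$ that belong to the last $k'-w$ times of a segment are supported in that segment. They lie in the range of a projection $\Pi_0$ that is a direct sum over the segments and has rank $r(k'-w)$ on each.

Enlarge $\Pi_0$ to rank $rk$ in two ways. Let $\Pi$ contain all the remaining rows of $D$ in its range, so that $\Pi\succeq Q_D$. Let $\Pi'$ be a direct sum over the segments, with rank $rk'$ on each. The defect of $\Pi'$ is the average of the defects of its summands, so $\Delta(\Pi')\ge\Delta_{k'}$.

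Both $\Pi-\Pi_0$ and $\Pi'-\Pi_0$ are projections of rank $rk/J$. Hence $\Pi-\Pi'$ has trace norm at most $2rk/J$, and (4) gives
$$|\Delta(\Pi)-\Delta(\Pi')|\le6\nu^2r/J\le\alpha\ell_0n/2.$$
If $\ell_{k'}\ge\ell_0$, then (11) yields $\Delta(\Pi)\ge\alpha\ell_0n/2$. Now (12) proves statement 4.

All the rate bounds above use only $\beta\ge1/\epsilon$, so they remain valid when $\beta$ is increased.

## APPENDIX E
## PROOF OF THEOREM 2

*1) Achievability and computability:* A silent relay achieves $R_{\rm dir}(c_1)$.

For the second term, let the source transmit in odd slots along the right singular vectors of $A$, with powers $p_{ij}$. In the next slot, the relay sends its $i$th received component along the $i$th right singular vector of $B$, with power $p'_{ij}$. Using only the even slots, the destination obtains $g(a_i^2p_{ij},b_i^2p'_{ij})$ nats from stream $i$. Time sharing over $j$ approaches $\frac12R_{\rm hop}(2c_1,2c_2)$ with memory one.

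In the variables $\theta_j$, $\theta_jp_{ij}$ and $\theta_jp'_{ij}$, the feasible set of (7) is a compact polytope. The objective extends to it as a computable continuous function, because
$$0\le\theta g(s/\theta,s'/\theta)\le\tfrac\theta2\log(1+s/\theta).$$
A grid search therefore computes (7) to any accuracy.

*2) The two-hop bound:* We claim that $Y_2=BX_1+Z$ satisfies
$$I(X;Y_2)\le kR_{\rm hop}(c_1,c_2)\tag{13}$$
whenever (2b) holds. This is the diagonalization of [7]–[9] applied to a block, and we include a short proof.

Let $\Sigma_1$ be the covariance of $X_1$. Let $s_l$ and $s'_l$ be the eigenvalues of $A\Sigma A^T$ and $B\Sigma_1B^T$, in decreasing order and padded with zeros. The matrices
$$\Phi_1=(I+A\Sigma A^T)^{-1/2}A\Sigma^{1/2},\qquad\Phi_2=(I+B\Sigma_1B^T)^{-1/2}BD(I+A\Sigma A^T)^{1/2}$$
have squared singular values $s_l/(1+s_l)$ and $s'_l/(1+s'_l)$. Their product $\Phi_2\Phi_1$ is the cross-covariance of the whitened output and input. Hence
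$$I(X;Y_2)=-\frac12\sum_l\log\big(1-\sigma_l^2(\Phi_2\Phi_1)\big)\le\sum_lg(s_l,s'_l).$$
The last step is Horn's inequality for singular values of a product [25, Th. 3.3.14]. It applies because $-\log(1-e^{2u})$ is increasing and convex for $u<0$.

The nonzero singular values $\tilde a_l$ of $A\otimes I_k$ are the nonzero $a_i$, each repeated $k$ times. With $\dagger$ denoting the pseudoinverse, the trace rearrangement inequality on the range of $A$ gives
$$\sum_ls_l/\tilde a_l^2\le\operatorname{Tr}\big((AA^T)^\dagger A\Sigma A^T\big)\le kc_1.$$
Likewise, $\sum_ls'_l/\tilde b_l^2\le kc_2$. Thus $\frac1k\sum_lg(s_l,s'_l)$ has the form (7) with $k$ equally weighted modes. Carathéodory's theorem, applied to the rate and the two powers, reduces the number of modes to four. This proves (13).

*3) Converse:* Write $Z=Z'+Z''$, where the summands are independent Gaussian vectors with covariance $I/2$. The vectors $HX+Z'$ and $BX_1+Z''$ are conditionally independent given $X$, and their sum is $Y$. Therefore
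$$I(X;Y)\le I(X;HX+Z')+I(X;BX_1+Z'')\le kR_{\rm dir}(2c_1)+kR_{\rm hop}(c_1,2c_2).$$
By concavity, $R_{\rm dir}(2c_1)\le2R_{\rm dir}(c_1)\le2R_{\rm low}$. By monotonicity, $R_{\rm hop}(c_1,2c_2)\le2R_{\rm low}$. Hence $R_{\rm AF}\le4R_{\rm low}$.
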